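# The Worst-Case Speedup of Parallel Exploration from K Depots, with Applications to Mobile Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to universal constants, the worst-case expected time that $N$ independent agents following one finite irreducible Markov chain need to visit every state, when they are released from at most $K\le N$ states chosen with knowledge of the chain. Among chains that one agent covers in expected time at most $T$, with $T$ at least a large constant times $N\log(N+1)$, this time has order $T/K+T\log(N+1)/N$. Among reversible chains it has order $T/(\kappa\log(1+N/\kappa))+\sqrt{T/\kappa}$, where $\kappa=K\log(K+1)$. Hence order $N/\log N$ depots are necessary and sufficient to guarantee linear speedup for reversible policies, while for general policies no placement guarantees linear speedup.**

***Index Terms*—Markov chains, cover time, parallel exploration, multi-agent coordination, sensor networks.**

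## I. INTRODUCTION

We study $N$ agents that explore a finite state space by independently following the same stationary policy. They may be divided into $K$ teams, each released from its own starting state, which we call a *depot*. We ask how much time the group is guaranteed to save over a single agent.

The question is suggested by the distributed actor-critic method of Pennesi and Paschalidis [1], in which agents explore in parallel and agree on a common policy. Their experiments favor dividing the agents into teams assigned to different regions, but their analysis quantifies neither the benefit of parallel exploration nor that of teams. We isolate the exploration question. The policy is fixed, teams differ only in where they start, and performance is the expected time until every state has been visited. Let $T$ be this time for one agent from its worst starting state.

Covering by several random walks goes back to [2]. Alon et al. [3] studied a common worst-case origin and conjectured that on undirected graphs the speedup lies between orders $\log N$ and $N$. The effect of the starting states was examined further in [4]–[6]. The closest result to ours is due to Hermon and Sousi [7]: for a reversible chain, $N$ agents with independent stationary starts cover in expected time $O(\lceil T/N\rceil)$. This uses up to $N$ depots, and with $K$ depots it gives speedup $K$. Its proof relies on the Gaussian free field [8], and hence on reversibility, which a policy in a Markov decision process need not have.

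Our main contribution is the exact worst-case order of the cover time under the best placement, for all $1\le K\le N$ and all $T$ above a constant times $N\log(N+1)$. Over irreducible chains it is

$$\frac{T}{K}+\frac{T\log(N+1)}{N}. \tag{1}$$

Over reversible chains it is

$$\frac{T}{\kappa\log(1+N/\kappa)}+\sqrt{\frac{T}{\kappa}},\qquad \kappa=K\log(K+1). \tag{2}$$

For general policies the best guaranteed speedup is therefore of order $N/\log N$. For reversible policies it is of order $N$. In both cases it takes order $N/\log N$ depots. With fewer depots, additional agents bring no worst-case gain in (1) and at most a logarithmic gain in (2). The endpoints of (2) are the bound of [7], at $K=N$, and the logarithmic speedup predicted in [3], at $K=1$.

The proof has two parts. First, we place depots so that some of the agents quickly become exactly stationary. The idea of mixing only some agents is from [6]; the new point is how fast $K$ chosen depots can achieve it. Second, we let those agents cover the space. For this we prove a version of the theorem of [7] that does not need reversibility.

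Section II collects preliminaries. Section III constructs the depots and proves the upper bounds. Section IV gives matching examples and an application. Conclusions are in Section V.

*Notational Conventions:* Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. We write $\pi(f)=\sum_x\pi(x)f(x)$.

## II. PRELIMINARIES

Let $P$ be the transition matrix induced by the policy on a finite set $\mathscr X$ with at least two elements. The elements may be states or state-action pairs. Time is discrete. The following assumption holds throughout.

**Assumption A.** *$P$ is irreducible, with stationary distribution $\pi$.*

For a trajectory $(X_u)$, let $\sigma_S=\min\{u\ge0:X_u\in S\}$, and put

$$H=\max_{x,y}\mathbf E_x\sigma_y,\qquad T=\max_x\mathbf E_x\max_y\sigma_y .$$

Then $1\le H\le T$. For $N$ independent agents moving simultaneously, $\tau$ is the first time by which every state has been visited by some agent.

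The commute time is $R(x,y)=\mathbf E_x\sigma_y+\mathbf E_y\sigma_x$. For $x\neq y$, its reciprocal is $\pi(x)$ times the probability that an excursion from $x$ visits $y$ [9, Ch. 2]. Reversing excursions shows that the reversed chain $P^*(x,y)=\pi(y)P(y,x)/\pi(x)$ has the same commute times. Its mean hitting times are therefore at most $2H$.

Let $V_t(y)$ count the visits of one trajectory to $y$ at times $0,\dots,t-1$.

**Lemma II.1 (Occupation Times).** *For every initial distribution, state $y$, integer $t\ge1$, and $z\ge0$,*

$$\mathbf E V_t(y)^2\le 2\pi(y)(t+H)\,\mathbf E V_t(y), \tag{3}$$

$$\mathbf P\big(V_t(y)>36\pi(y)(t+H+Hz)\big)\le e^{-z}. \tag{4}$$

*Proof:* Start at $y$ and stop at the first visit to $y$ at or after time $t$. The expected number of visits to $y$ before stopping is $\pi(y)$ times the expected duration [9, Ch. 2]. Hence $\mathbf E V_t(y)\le\pi(y)(t+H)$ from $y$, and therefore from every start. Expanding the square and conditioning on the earlier of two visits gives (3).

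Let $b=\lceil H\rceil$ and $\gamma=\pi(y)(b+H)$, so that $1\le\gamma\le3\pi(y)H$. From every start, $\mathbf P(V_b(y)\ge\lceil2\gamma\rceil)\le1/2$. The strong Markov property gives $\mathbf P(V_b(y)\ge3\gamma k)\le2^{-k}$ for integers $k\ge0$. Thus

$$\mathbf E e^{V_b(y)/(12\gamma)}\le\sum_{k\ge1}2^{-k}e^{k/4}<e.$$

Applying this to consecutive blocks gives $\mathbf E e^{V_t(y)/(12\gamma)}\le e^{\lceil t/b\rceil}$. Markov's inequality yields (4). ∎

The next assumption is used only where stated.

**Assumption B.** *$\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$.*

Under Assumption B, define the Dirichlet form

$$\mathcal E(f,g)=\pi\big(f(I-P)g\big)=\tfrac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))(g(x)-g(y)).$$

We use three known results.

**Theorem II.2 (Reversible Chains).** *Under Assumption B:*

*(a) $(f(x)-f(y))^2\le R(x,y)\mathcal E(f,f)$ for all $f,x,y$.*

*(b) If $n\ge2$ states have pairwise commute times at least $r$, then $r\log n\le CT$.*

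*(c) If $N$ agents start independently from $\pi$, then $\mathbf E\tau\le C\lceil T/N\rceil$.*

Part (a) is the Dirichlet principle [9, Ch. 3]. Part (b) goes back to [10]. It follows from Sudakov's inequality and [8, Thm. 1.9], which gives $T\asymp(\mathbf E\max_xG_x)^2$ for a centered Gaussian process with $\mathbf E(G_x-G_y)^2=R(x,y)$. Part (c) is [7, Thm. 1.2].

## III. THE DEPOT DEPLOYMENT METHOD

We construct a probability distribution $\nu$ on at most $K$ states, from which each agent draws its depot independently. Call $\nu$ *$(t,p)$-dispersing* if there are numbers $a_u\ge0$, indexed by the integers $0\le u\le t$, with $\sum_ua_u\le1$ and

$$\sum_u a_u(\nu P^u)(x)\ge p\,\pi(x)\qquad\text{for all }x. \tag{5}$$

### A. Depots for a General Policy

We first find a small set that is reached quickly from everywhere. Random sets whose averaged hitting time does not depend on the start appear in [11]. Here we need one set that works for all starts. The recursive covering below is modeled on the asymmetric center algorithm of [12].

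**Lemma III.1 (Hitting Set).** *For every $K\ge1$ there is a set $S$ with $|S|\le K$ and $\max_x\mathbf E_x\sigma_S\le CH/K$.*

*Proof:* Let $k=\lfloor K/2\rfloor$. If $k<128$, any single state will do. Assume $k\ge128$.

Let $F$ be the set of values of $n$ independent samples $v_1,\dots,v_n$ from $\pi$. For an independent trajectory from $x$ and an integer $u\ge1$, put $Z=\sum_iV_u(v_i)/\pi(v_i)$. Given the trajectory, the summands are independent with mean $u$. By (3),

$$\operatorname{Var}Z\le n\sum_y\frac{\mathbf E V_u(y)^2}{\pi(y)}\le2nu(u+H).$$

Since $Z=0$ when $\sigma_F\ge u$, Chebyshev's inequality gives

$$\mathbf E_F\,\mathbf P_x(\sigma_F\ge u)\le\frac2n+\frac{2H}{nu}. \tag{6}$$

We construct sets with $|S_j|\le2\cdot4^jk$ by downward induction, starting from $S_J=\mathscr X$ for a large enough $J$. Given $S_{j+1}$, take $n=4^jk$ and $u=u_j=\lceil128H/(2^jk)\rceil$. The right side of (6) is at most $2^{-j}/32$.

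Call $x$ *bad* if $\mathbf P_x(\sigma_F\ge u_j)>2^{-j}/4$. Each state is bad with probability at most $1/8$. So for some choice of $F$, at most $4^jk$ states of $S_{j+1}$ are bad. Let $S_j$ consist of this $F$ and these bad states.

From any state of $S_{j+1}$, the chain reaches $S_j$ within $u_j-1$ steps, except with probability $2^{-j}/4$. Summing over $j$, from any state it reaches $S_0$ within $256H/k$ steps with probability at least $1/2$. Repeating this trial gives $\mathbf E_x\sigma_{S_0}\le512H/k$. ∎

**Proposition III.2 (General Dispersion).** *Some distribution on at most $K$ states is $(C(1+H/K),1/4)$-dispersing.*

*Proof:* Apply Lemma III.1 to $P^*$. This gives a set $S$ with $\mathbf E_x^*\sigma_S\le h=CH/K$ for all $x$. Put

$$\beta=1-\frac1{2h+2},\qquad f(x)=\mathbf E_x^*\beta^{\sigma_S}.$$

Then $1\ge f\ge1-(1-\beta)h\ge1/2$. Also, $f=1$ on $S$ and $f=\beta P^*f$ outside $S$. The equilibrium measure

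$$\mu(x)=\frac{\pi(x)(f-\beta P^*f)(x)}{1-\beta}$$

is therefore nonnegative and supported on $S$. Its mass is $\pi(f)\in[1/2,1]$. For $t=\lceil4h+4\rceil$, telescoping gives

$$\sum_{u<t}(1-\beta)\beta^u(\mu P^u)(x)=\pi(x)\big(f-\beta^t(P^*)^tf\big)(x)\ge\big(\tfrac12-e^{-2}\big)\pi(x).$$

Take $\nu=\mu/\pi(f)$. ∎

### B. Depots for a Reversible Policy

Reversibility allows two improvements. The time $H$ is replaced by a covering radius for commute times, and dispersion becomes faster if we accept a smaller $p$. Fix $s\ge2$ and put $\varepsilon=e^{-s}$ and $p=\varepsilon^2/64$. The placement rule is as follows.

1) Choose $\lceil K/2\rceil$ *anchors* by farthest-point selection [13]. The first is arbitrary, and each later one maximizes the commute time to the nearest earlier anchor. Let $\rho$ be the largest commute time from a state to its nearest anchor.

2) Set $\lambda=\min\{1,s^2K/(32\rho)\}$, with $\lambda=1$ if $\rho=0$. Set $\beta=1/(1+\lambda)$ and $t=\lceil4s/\lambda\rceil$. Define
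$$\tilde q_x(y)=\sum_{u<t}(1-\beta)\beta^u\frac{P^u(x,y)}{\pi(y)},\qquad w(x,y)=\frac{\tilde q_x(y)+\pi(\tilde q_x\tilde q_y)}2 .$$

3) Let $D$ be the list of anchors. While some state $x$ satisfies $\sum_{v\in D}w(v,x)<pK$, append such a state to $D$. Repetitions are allowed.

4) Let $\nu$ be uniform on the list $D$.

**Proposition III.3 (Reversible Dispersion).** *Under Assumption B, the rule stops with at most $K$ entries. With $\kappa=K\log(K+1)$, the distribution $\nu$ is*

$$\Big(C\big(s+\tfrac{T}{\kappa s}\big),\ e^{-2s}/64\Big)\text{-dispersing.}$$

*Proof:* We show that each appended state reaches a region of stationary mass at least $4/K$, and that these regions overlap little.

Define $q_x$ in the same way as $\tilde q_x$, but with the sum over all $u\ge0$. Both kernels are symmetric, and

$$\pi(q_x)=1,\qquad Pq_x\le(1+\lambda)q_x,\qquad q_x(y)=q_x(x)\,\mathbf E_y\beta^{\sigma_x}\le q_x(x).$$

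Moreover, $q_x-\tilde q_x=\beta^tP^tq_x$ and $\beta^t\le e^{-\lambda t/2}\le\varepsilon/4$. Hence

$$0\le q_x-\tilde q_x\le\frac\varepsilon4q_x(x),\qquad \pi(q_x-\tilde q_x)\le\frac\varepsilon4. \tag{7}$$

Put $\eta=\varepsilon K/8$ and $\phi_x=\min\{1,\tilde q_x/\eta\}$. We claim that every state $x$ appended in step 3 satisfies

$$\pi(\phi_x)\ge4/K. \tag{8}$$

If $q_x(x)<K/8$, then $\phi_x\ge8\tilde q_x/K$, and (8) follows from (7).

Suppose that $q_x(x)\ge K/8$, and let $b$ be the nearest anchor. If $q_x(b)>\varepsilon q_x(x)$, then (7) gives $w(b,x)\ge3\varepsilon K/64\ge pK$, so $x$ would not have been appended. Thus $q_x(b)\le\varepsilon q_x(x)$, and in particular $\rho>0$. Since also $\eta\le\varepsilon q_x(x)$, the function $g=q_x+\eta$ satisfies

$$\log g(x)-\log g(b)\ge\log\frac1{2\varepsilon}\ge\frac s2 .$$

We now use a logarithmic energy estimate in the manner of Moser [14]. The inequality $(\log a-\log a')^2\le(a-a')^2/(aa')$ gives

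$$\mathcal E(\log g,\log g)\le-\mathcal E(1/g,g)=\pi\Big(\frac{(P-I)g}{g}\Big)\le\lambda\,\pi\Big(\frac{q_x}{q_x+\eta}\Big).$$

By Theorem II.2(a),

$$\pi\Big(\frac{q_x}{q_x+\eta}\Big)\ge\frac{s^2}{4\lambda\rho}\ge\frac8K .$$

Finally, $\phi_x\ge q_x/(q_x+\eta)-(q_x-\tilde q_x)/\eta$. By (7), $\pi(\phi_x)\ge8/K-2/K$, which proves (8).

Let $x_1,\dots,x_n$ be the first $n$ appended states, and put $\psi_i=\phi_{x_i}/\pi(\phi_{x_i})$. By (8),

$$\pi(\psi_i)=1,\qquad\psi_i\le K/4,\qquad\psi_i\le2\tilde q_{x_i}/\varepsilon .$$

For each $j$, the selection rule gives

$$\sum_{i<j}\pi(\psi_i\psi_j)\le\frac8{\varepsilon^2}\sum_{i<j}w(x_i,x_j)\le\frac K8 .$$

By Jensen's inequality,

$$n^2\le\pi\Big(\big(\textstyle\sum_i\psi_i\big)^2\Big)\le\frac{nK}4+\frac{2nK}8 .$$

So $n\le\lfloor K/2\rfloor$, and the rule stops with $|D|\le K$.

Write $Q=\sum_{u<t}(1-\beta)\beta^uP^u$. Then $w(v,x)\pi(x)=\frac12(Q+Q^2)(v,x)$, so the stopping condition shows that $\nu$ is $(2t,p)$-dispersing.

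It remains to bound $t$. If $\rho>0$, the anchors and a state farthest from them have pairwise commute times at least $\rho$. Theorem II.2(b) gives $\rho\le CT/\log(K+1)$. Therefore

$$t\le1+4s+\frac{128\rho}{Ks}\le C\Big(s+\frac T{\kappa s}\Big).\qquad∎$$

### C. Covering from Equilibrium

The next theorem replaces Theorem II.2(c) for general policies. We use the stack representation of a Markov chain [15] to compare the agents with a single long trajectory. The comparison can fail only at a state where an agent stops. A union bound over $N$ states then suffices, however large $\mathscr X$ is.

**Theorem III.4 (Stationary Agents).** *Under Assumption A, if $N$ agents start independently from $\pi$, then*

$$\mathbf E\tau\le C\Big(1+\frac{T+H\log(N+1)}N\Big).$$

*Proof:* Since $\mathbf E\tau\le T$, we may assume $N\ge N_0$ for a large universal integer $N_0$. Put

$$t=\Big\lceil\frac{1024(T+H\log N)}N\Big\rceil,\qquad m(y)=\frac{(N-1)t\pi(y)}2 .$$

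We first prove

$$\mathbf P(\tau\le2t)\ge1/2. \tag{9}$$

*The coupling.* Attach to each state $y$ an infinite stack of instructions, each a sample from $P(y,\cdot)$. Give agent $j$ a start drawn from $\pi$ and a lifetime $U_j$ uniform on $\{t,\dots,2t-1\}$. All these variables are independent.

Run the agents one after another. Agent $j$ makes $U_j$ moves, each time consuming the first unused instruction at its current state. This produces independent stationary trajectories with the given lifetimes. Let $Y_j$ be the final state of agent $j$, and let $d(y)$ be the number of instructions consumed at $y$.

Now restore the stacks. Run one *reference walker* for $L=\lceil4T\rceil$ steps from the start of agent 1. It is a Markov chain with matrix $P$, so it covers $\mathscr X$ with probability at least $3/4$. Let $\ell(y)$ count its visits to $y$ at times $0,\dots,L-1$.

We claim that if

$$\ell(Y_j)\le d(Y_j)\qquad\text{for }j=1,\dots,N, \tag{10}$$

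then the reference walker uses only instructions that the agents consumed. Otherwise, consider the first time it needs another instruction, say at $y$. It has then visited $y$ exactly $d(y)+1$ times. Each of these visits came from the start of agent 1 or from a distinct consumed instruction pointing to $y$. So the agents also visited $y$ at least $d(y)+1$ times. They made only $d(y)$ moves from $y$, and hence one of them stopped there. This contradicts (10).

Thus, under (10), the agents visit every state that the reference walker visits.

*The lower bound on $d(Y_j)$.* For independent copies $\xi_1,\dots,\xi_n$ of a nonnegative variable $\xi$, Chernoff's method and $e^{-a}\le1-a+a^2/2$ for $a\ge0$ give

$$\mathbf P\Big(\sum_i\xi_i\le\frac n2\mathbf E\xi\Big)\le\exp\Big(-\frac{n(\mathbf E\xi)^2}{8\mathbf E\xi^2}\Big).$$

The trajectories of the other $N-1$ agents are independent of $Y_j$. Condition on $Y_j$ and count their visits to it before time $t$. By (3),

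$$\mathbf P\big(d(Y_j)<m(Y_j)\big)\le\exp\Big(-\frac{(N-1)t}{16(t+H)}\Big)\le N^{-2}. \tag{11}$$

The last step holds because the fraction is at least $\min\{(N-1)/32,\,16\log N\}$.

*The upper bound on $\ell(Y_j)$.* Let $B=\{y:\ell(y)>m(y)\}$. We have $m(y)\ge256\pi(y)(T+H\log N)$. So (4), with $z=6\log N$, gives $\mathbf P(y\in B)\le N^{-6}$ for each fixed $y$.

The set $B$ and the state $Y_j$ depend on the same stacks; the random lifetimes handle this dependence. Consider the path that agent $j$ would follow if it were allowed $2t-1$ moves. This path is a stationary Markov chain. Both it and $B$ are functions of the stacks, the starts, and $U_1,\dots,U_{j-1}$, so they are jointly independent of $U_j$.

Let $V(y)$ count the visits of this path to $y$ at times $t,\dots,2t-1$. By the Cauchy–Schwarz inequality and (3),

$$\mathbf P(Y_j\in B)=\frac1t\sum_y\mathbf E\big[V(y)\mathbf 1_{\{y\in B\}}\big]\le N^{-3}\sqrt{\frac{2(t+H)}t}\le N^{-2}, \tag{12}$$

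where we used $(t+H)/t\le N$. By (11) and (12), condition (10) fails with probability at most $2/N\le1/4$. This proves (9).

*The expectation.* As in [7], divide the agents into $k$ disjoint groups of size $\lfloor N/k\rfloor$, where $1\le k\le k_0=\lfloor N/N_0\rfloor$. Applying (9) to each group gives $\mathbf P(\tau>4kt)\le2^{-k}$. After time $4k_0t$, the conditional expected remaining time is at most $T$. Hence $\mathbf E\tau\le8t+2^{-k_0}T\le8t+CT/N$. ∎

### D. Speedup

**Theorem III.5 (Deployment).** *Let $1\le K\le N$ and $\kappa=K\log(K+1)$. There is a distribution $\nu$ on at most $K$ states such that $N$ agents started independently from $\nu$ satisfy:*

*(a) under Assumption A,*

$$\mathbf E\tau\le C\Big(1+\frac HK+\frac{T+H\log(N+1)}N\Big);$$

*(b) under Assumptions A and B,*

$$\mathbf E\tau\le C\Big(1+\frac T{\kappa\log(1+N/\kappa)}+\sqrt{\frac T\kappa}\Big).$$

*In each case, some deterministic assignment of the agents to these states obeys the same bound.*

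*Proof:* Put $W=T+H\log(N+1)$ in case (a) and $W=T$ in case (b). Suppose that $\nu$ is $(t,p)$-dispersing, with $t$ an integer, and write the left side of (5) as $h(x)\pi(x)$.

Give each agent an independent time $U$ with $\mathbf P(U=u)=a_u$, and $U=\infty$ with the remaining probability. If $U<\infty$, mark the agent with probability $p/h(X_U)$. Then

$$\mathbf P(\text{marked},\,X_U=x)=p\,\pi(x).$$

The number $Z$ of marked agents is binomial with parameters $N$ and $p$. Given the set of marked agents, their trajectories from their times $U$ onward are independent and stationary.

On $\{Z\ge1\}$, apply Theorem III.4 in case (a) and Theorem II.2(c) in case (b). On $\{Z=0\}$, the Markov property at time $t$ gives the bound $t+T$. In either event,

$$\mathbf E[\tau\mid Z]\le t+C\big(1+W/(Z+1)\big).$$

Since $\mathbf E[1/(Z+1)]\le1/(pN)$,

$$\mathbf E\tau\le t+C\Big(1+\frac W{pN}\Big). \tag{13}$$

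Part (a) now follows from Proposition III.2.

For (b), put $a=T/\kappa$ and $n=N/\kappa$. Proposition III.3 and (13) give

$$\mathbf E\tau\le C\big(s+a/s+e^{2s}a/n\big).$$

Choose $s=2+\min\{\frac14\log(1+n),\sqrt a\}$. Then

$$s\le2+\sqrt a,\qquad\frac as\le\frac{4a}{\log(1+n)}+\sqrt a,\qquad\frac{e^{2s}a}n\le\frac{e^4a}{\log(1+n)},$$

where the last inequality uses $\log(1+n)\le n/\sqrt{1+n}$. This proves (b). The final assertion follows by averaging over the assignments. ∎

## IV. WORST-CASE MISSION SPACES AND SENSOR NETWORKS

For a given chain, minimize $\mathbf E\tau$ over all placements of $N$ agents on at most $K$ distinct states. Let $\Gamma(N,K,T_0)$ be the supremum of this minimum over irreducible chains with $T\le T_0$. Define $\Gamma_{\rm rev}(N,K,T_0)$ in the same way over irreducible reversible chains.

**Theorem IV.1 (Worst-Case Cover Time).** *Let $1\le K\le N$ and $\kappa=K\log(K+1)$.*

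*(a) If $T_0\ge CN$, then*

$$\Gamma(N,K,T_0)\asymp\frac{T_0}K+\frac{T_0\log(N+1)}N .$$

*(b) If $T_0\ge C\kappa$, then*

$$\Gamma_{\rm rev}(N,K,T_0)\asymp\frac{T_0}{\kappa\log(1+N/\kappa)}+\sqrt{\frac{T_0}\kappa},$$

*and this order is attained by simple random walk on a tree.*

The upper bounds follow from Theorem III.5 and $H\le T\le T_0$. The conditions on $T_0$ absorb the additive constant. We now prove the lower bounds.

### A. A Circuit with Setbacks

*Proof of (a):* Arrange $M$ blocks in a cycle. Each has positions $0,\dots,L-1$, where $L=4b$. At each step the chain returns to position 0 of its block with probability $1/L$, which we call a *setback*. Otherwise it advances one position, passing from $L-1$ to position 0 of the next block.

Crossing a block requires $L$ consecutive advances. The expected time for this is

$$L\big((1-1/L)^{-L}-1\big)\le3L.$$

A crossing visits the whole block, and leaving a block from a later position takes no longer in expectation. Thus $T\le3L(M+1)\le24bM$.

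We use two values of $M$, both at most $48N$, and set $b=\lfloor T_0/(24M)\rfloor$. For $T_0\ge1152N$, we have $T\le T_0$ and $b\ge T_0/(48M)\ge2N/M$.

First take $M=2K$. Some block contains no depot, so $\tau\ge2b\ge cT_0/K$.

Next take $M=\lceil32N/\log(N+1)\rceil$ and fix any placement. At least $M/2$ blocks contain at most $2N/M$ agents. Fix such a block. Let $F$ be the set of its unoccupied positions in $\{2b,\dots,L-1\}$, so that $|F|\ge b$. For an agent at position $z$,

$$\sum_{x\in F,\ x>z}\log\frac{2L}{x-z}\le\sum_{d=1}^L\log\frac{2L}d\le2L=8b.$$

Sum over the agents of the block and average over $F$. This gives an $x\in F$ with

$$\prod_{z<x}\frac{x-z}{2L}\ge e^{-16N/M}\ge(N+1)^{-1/2},$$

where the product is over the agents of the block that start before $x$.

An agent at $z<x$ has a setback before reaching $x$ with probability $1-(1-1/L)^{x-z}\ge(x-z)/(2L)$. So with probability at least $(N+1)^{-1/2}$, all these agents have such a setback. On that event, every agent must pass through position 0 of this block before reaching $x$, and hence $\tau\ge2b$.

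The events for different blocks involve disjoint sets of agents and are independent. Therefore

$$\mathbf P(\tau<2b)\le\exp\Big(-\frac M{2\sqrt{N+1}}\Big)\le e^{-16}.$$

It follows that $\mathbf E\tau\ge b\ge cT_0\log(N+1)/N$. The larger of the two lower bounds proves (a). ∎

### B. Corridors Meeting at a Hub

*Proof of (b):* Take simple random walk on the tree formed by $2K$ paths of length $L$, called corridors, joined at a hub.

The expected time to reach the hub is at most $L^2$. A trip from the hub to the set of corridor ends and back has mean duration $2L^2$, and the end reached is uniform. The coupon collector bound gives $T\le C_1\kappa L^2$ for a universal $C_1$. Choose $L=\lfloor\sqrt{T_0/(C_1\kappa)}\rfloor\ge1$.

Fix a placement, and fix $K$ corridors that contain no depot apart from possibly the hub. Clearly $\tau\ge L$.

For $u>0$, let $J_u$ count the excursions from the hub, over all agents, that reach a corridor end by time $u$. The time $\sigma$ to go from the hub to an end has the law of the exit time of simple random walk from $(-L,L)$. Hence, for $\alpha>0$,

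$$\mathbf E(\cosh\alpha)^{-\sigma}=1/\cosh(\alpha L).$$

The time of an agent's $j$th counted arrival is at least a sum of $j$ independent copies of $\sigma$. Markov's inequality gives

$$\mathbf EJ_u\le N\sum_{j\ge1}\frac{(\cosh\alpha)^u}{\cosh(\alpha L)^j}\le\frac{Ne^{\alpha^2u/2}}{\cosh(\alpha L)-1}.$$

Put $y=L^2/u$. If $y\ge1$, take $\alpha=L/u$ and use $\cosh y-1\ge e^y/6$. If $y<1$, take $\alpha=u^{-1/2}$ and use $\cosh\sqrt y-1\ge y/2$. Both cases give

$$\mathbf EJ_u\le\frac{6N}{e^{y/2}-1}. \tag{14}$$

Conditional on the agents' distances from the hub at all times, the counted excursions choose their corridors independently and uniformly. By the negative association of occupancy counts [16], the probability that $n\le\kappa$ such choices include all $K$ fixed corridors is at most

$$\Big(1-\big(1-\tfrac1{2K}\big)^n\Big)^K\le\Big(1-\frac1{K+1}\Big)^K\le\frac12 .$$

Hence $\mathbf P(\tau\le u)\le1/2+\mathbf EJ_u/\kappa$. Take

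$$u=\frac{L^2}{2\log(1+24N/\kappa)}.$$

Then (14) gives $\mathbf P(\tau>u)\ge1/4$. So $\mathbf E\tau\ge\max\{L,u/4\}$, which has the stated order. ∎

### C. A Parametric Class of Policies

In the sensor network of [1], an agent at a grid point $x$ moves to a point $y$ in the set $\mathcal N(x)$ consisting of $x$ and its accessible neighbors. Hold the policy parameter, the sensed signals, and the agent's capacity fixed. The policy of [1, Eqs. (22)–(23)] then has the form

$$P(x,y)=\frac{e^{\varphi(y)}}{\sum_{z\in\mathcal N(x)}e^{\varphi(z)}},\qquad y\in\mathcal N(x),$$

for a function $\varphi$ on the grid. Taking $\pi(x)\propto e^{\varphi(x)}\sum_{z\in\mathcal N(x)}e^{\varphi(z)}$ gives $\pi(x)P(x,y)\propto e^{\varphi(x)+\varphi(y)}$. Assumptions A and B therefore hold on every connected mission space, including one with obstacles.

By Theorem III.5(b), $N$ sensors using such a policy can survey the entire space in expected time $O(1+T/N)$ from $O(N/\log(N+1))$ depots. The constants do not depend on the grid, the obstacles, or the signals.

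For a general Markov decision process satisfying the assumptions of [1], each fixed policy induces an irreducible chain on state-action pairs. Theorem III.5(a) then applies to agents that simulate independent copies of that chain.

## V. CONCLUSIONS

We determined the worst-case value of dividing $N$ independent agents with a common policy into $K$ teams. The best guaranteed speedup is of order $N$ for reversible policies and $N/\log N$ for general ones. In both cases, order $N/\log N$ depots are necessary and sufficient to attain it.

The constructions use the transition matrix, and the time needed to transport agents to their depots is not counted. Choosing depots from observed trajectories, and treating agents that update their policy or deplete shared rewards while they explore, remain open.

## REFERENCES

[1] P. Pennesi and I. Ch. Paschalidis, "A distributed actor-critic algorithm and applications to mobile sensor network coordination problems," *IEEE Trans. Automat. Control*, vol. 55, 2010.

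[2] A. Z. Broder, A. R. Karlin, P. Raghavan, and E. Upfal, "Trading space for time in undirected s-t connectivity," *SIAM J. Comput.*, vol. 23, 1994.

[3] N. Alon, C. Avin, M. Koucký, G. Kozma, Z. Lotker, and M. R. Tuttle, "Many random walks are faster than one," *Combin. Probab. Comput.*, vol. 20, 2011.

[4] K. Efremenko and O. Reingold, "How well do random walks parallelize?" in *Proc. APPROX-RANDOM*, 2009.

[5] R. Elsässer and T. Sauerwald, "Tight bounds for the cover time of multiple random walks," *Theoret. Comput. Sci.*, vol. 412, 2011.

[6] N. Rivera, T. Sauerwald, and J. Sylvester, "Multiple random walks on graphs: Mixing few to cover many," in *Proc. ICALP*, 2021; arXiv:2011.07893.

[7] J. Hermon and P. Sousi, "Covering a graph with independent walks," arXiv:2104.00665, 2021.

[8] J. Ding, J. R. Lee, and Y. Peres, "Cover times, blanket times, and majorizing measures," *Ann. of Math.*, vol. 175, 2012.

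[9] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[10] J. Kahn, J. H. Kim, L. Lovász, and V. H. Vu, "The cover time, the blanket time, and the Matthews bound," in *Proc. FOCS*, 2000.

[11] L. Avena and A. Gaudillière, "Two applications of random spanning forests," *J. Theoret. Probab.*, vol. 31, 2018.

[12] R. Panigrahy and S. Vishwanathan, "An O(log* n) approximation algorithm for the asymmetric p-center problem," *J. Algorithms*, vol. 27, 1998.

[13] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoret. Comput. Sci.*, vol. 38, 1985.

[14] J. Moser, "On Harnack's theorem for elliptic differential equations," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[15] P. Diaconis and W. Fulton, "A growth model, a game, an algebra, Lagrange inversion, and characteristic classes," *Rend. Sem. Mat. Univ. Politec. Torino*, vol. 49, 1991.

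[16] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures Algorithms*, vol. 13, 1998.
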